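# Exact Summaries for Distributed Generalized Fiducial Inference: At Most Two Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data from an exponential family are spread over many computers, each computer can report a few sums and the Bayesian posterior is recovered exactly. We ask when the same is true of the generalized fiducial distribution, whose Jacobian also depends on the data. We consider analytic models for i.i.d. real observations, the default data generating equation, and both canonical Jacobians. The main result is that it is never true with three or more parameters: in every such model, curved or not, a worker holding $m$ observations must send $m$ numbers. With two parameters we determine all models that admit a summary of bounded size under the $L_\infty$ Jacobian, and all full exponential families that do so under the $L_2$ Jacobian. For a natural exponential family with the $L_\infty$ Jacobian, the shortest summary has length $\min(m,d)$, where $d$ is the degree of the mean function as a rational function.

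**Keywords:** Darmois–Koopman–Pitman theorem, divide and conquer, fiducial Jacobian, massive data, sufficiency

## 1 Introduction

A data set may be too large to move, or its owners may be willing to release only summaries. The ideal distributed analysis then has one round: each worker sends a short message, and the main node reconstructs the answer it would have obtained from all the data.

For likelihood and Bayesian inference it is well understood when this can be done. Darmois (1935), Koopman (1936) and Pitman (1936) showed that a regular model has a sufficient statistic of bounded dimension only if it lies in an exponential family. Dynkin (1951) expressed this through the rank of the log-likelihood, and Liu and Ihler (2014) study the information lost in distributed estimation outside full exponential families.

Less is known for generalized fiducial inference (GFI). Method G of Lai, Hannig and Lee (2018) combines the workers' fiducial samples by importance sampling. It discards a ratio of Jacobians from the weights, because that ratio involves all the data, at an asymptotically negligible cost. Lindley (1958) determined when a one-dimensional fiducial distribution is a posterior, and Fraser (1961) and Taraldsen and Lindqvist (2015) gave sufficient conditions in higher dimensions. Hannig (2014) notes that the sufficiency principle holds or fails in GFI according to the data generating equation. Veronese and Melilli (2018) give examples where the default fiducial distribution is not a function of the minimal sufficient statistic. None of this tells us whether some *larger* statistic of bounded dimension would do.

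In this paper we ask when the workers could keep the Jacobian and still send one short message. To our knowledge the question has not been considered. Short messages exist in some models where the fiducial distribution is not a posterior, including Lindley's own counterexample. They never exist with three or more parameters, a restriction that has no counterpart for the likelihood. The proof turns the model into an algebraic variety and applies an argument of Bott (1967) at infinity.

Section 2 fixes the setting. Section 3 states the results and an algorithm, Section 4 gives examples, and Section 5 discusses the scope. Assumptions and proofs are in the appendix.

## 2 Background of Generalized Fiducial Inference

Let $Y_1,\dots,Y_n$ be i.i.d. on an open interval $\mathcal Y$, with distribution function $F(y;\theta)$ and density $f(y;\theta)$. The parameter ranges over a connected open set $\Theta\subset\mathbb R^p$. Throughout, the model is analytic with linearly independent scores; see (A1) and (A2) in the appendix.

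We use the default data generating equation $Y_i=F^{-1}(U_i;\theta)$ with uniform $U_i$ (Hannig, 2013). Put
$$\ell(y,\theta)=\log f(y;\theta),\qquad v(y,\theta)=-\frac{\nabla_\theta F(y;\theta)}{f(y;\theta)}\in\mathbb R^p .$$
The generalized fiducial density (Hannig et al., 2016) is $r(\theta;\mathbf y)\propto f(\mathbf y;\theta)J(\mathbf y,\theta)$, where
$$J(\mathbf y,\theta)^q=\sum_{i_1<\dots<i_p}\big|\det\big(v(y_{i_1},\theta),\dots,v(y_{i_p},\theta)\big)\big|^q .\tag{1}$$
The choice $q=1$ is the canonical form $D_\infty$. By the Cauchy–Binet formula, $q=2$ is the form $D_2$. We say that two samples have the same fiducial density if their functions $fJ$ are positive multiples of each other, so no integrability assumption is needed.

If worker $k$ holds the subset $\mathbf y_k$, its exact importance weight is
$$w_k(\theta)\propto\frac{J(\mathbf y,\theta)}{J(\mathbf y_k,\theta)}\prod_{j\ne k}f(\mathbf y_j;\theta).$$
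Method G omits the first factor.

## 3 Exact Summaries for Massive Data

Call $\mathbf y,\tilde{\mathbf y}\in\mathcal Y^m$ *interchangeable* if $(\mathbf y,\mathbf x)$ and $(\tilde{\mathbf y},\mathbf x)$ have the same fiducial density for every finite sample $\mathbf x$. Here $\mathbf x$ stands for the other workers' data.

An *exact summary* is a continuous map $S:\mathcal Y^m\to\mathbb R^d$ such that samples with the same value of $S$ are interchangeable. Replacing one subset at a time shows that the workers' summaries determine $r(\cdot\,;\mathbf y)$. Let $d_m$ be the smallest possible $d$. Sending the raw data gives $d_m\le m$.

To cover interactive schemes, let $e_n$ be the smallest dimension of a continuous statistic of the whole sample that determines its fiducial density. Any protocol whose transcript depends continuously on the data and determines $r$ exchanges at least $e_n$ numbers, however many rounds it uses.

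### 3.1 A Rank Criterion

The *rank* of a kernel $g(y,\theta)$ is the dimension of the span of the functions $g(\cdot,\theta)$, $\theta\in\Theta$. A vector-valued kernel has finite rank if each component does. Finite rank of $\ell$ says that the model is an exponential family, possibly curved.

**Proposition 1.**

*(a) If $\ell$ or $v$ has infinite rank, then under either Jacobian $d_m=m$ for all $m$, and $e_n\to\infty$.*

*(b) If both have finite rank, then $d_m$ is bounded under $D_2$.*

*(c) Let $p=1$ and use $D_\infty$. If $\ell$ and $|v|$ have finite rank, then $d_m$ is bounded. Otherwise $d_m=m$ for all $m$.*

The kernels $\ell$ and $v$ are tied by a differential equation. The remaining results describe when both can have finite rank.

### 3.2 One and Two Parameters

A *full exponential family* has density $h(y)\exp\{\theta^\top T(y)-\psi(\theta)\}$ and mean function $\mu=\nabla\psi$. It is *natural* if $p=1$ and $T(y)=y$. In that case, if $\mu=A/B$ for coprime polynomials, put $\deg\mu=\max(\deg A,\deg B)$. If $\mu$ is not rational, put $\deg\mu=\infty$.

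**Proposition 2.** *In a natural exponential family, $v$ has rank $\deg\mu$. Under $D_\infty$,*
$$d_m=\min(m,\deg\mu).$$
*Under $D_2$, $d_m\le 2\deg\mu$ if $\mu$ is rational, and $d_m=m$ otherwise.*

Degree one gives the normal and gamma families found by Lindley (1958). Section 4 shows that every finite degree occurs.

With two parameters the two Jacobians behave differently. By a *coordinate* we mean an analytic bijection $z:\mathcal Y\to\mathbb R$ with $z'>0$ that does not depend on $\theta$.

**Proposition 3.** *Let $p=2$.*

*(a) In any model, $d_m$ is bounded under $D_\infty$ if and only if there are a coordinate $z$, functions $a(\theta)$ and $b(\theta)>0$, and a fixed polynomial $Q$ such that $\{z(Y)-a(\theta)\}/b(\theta)$ has density $e^{Q}$.*

*(b) In a full exponential family, $d_m$ is bounded under $D_2$ if and only if there are a coordinate $z$ and a fixed positive polynomial $P$ such that $z(Y)$ has density proportional to $P(z)\exp\{\gamma_1(\theta)z-\gamma_2(\theta)z^2\}$.*

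*In both parts, $d_m=m$ for all $m$ when the condition fails.*

### 3.3 Three or More Parameters

Our main result is that the examples stop here.

**Proposition 4.** *If $p\ge3$, then $\ell$ and $v$ cannot both have finite rank. Consequently, in every such model and under either Jacobian,*
$$d_m=m\ \text{ for all } m,\qquad e_n\to\infty .$$

No group structure or linearity in $\theta$ is assumed. The normal family shows that the threshold is sharp.

### 3.4 A Practical Algorithm

Consider a natural exponential family with $\mu=A/B$ of degree $d$, signed so that $B>0$ on $\Theta$. The proof of Proposition 2 shows that $B(\theta)v(y,\theta)$ is positive and is a polynomial in $\theta$ of degree less than $d$. This gives an exact merge with no importance sampling.

**Algorithm 1 (Exact merge).**

1. Fix $L=q(d-1)+1$ distinct points $\theta_1,\dots,\theta_L\in\Theta$.
2. Each worker sends $\sum y_i$ and the $L$ sums $\sum\{B(\theta_l)v(y_i,\theta_l)\}^q$ over its own observations.
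3. The main node adds the messages and interpolates the last $L$ totals by a polynomial $\Pi$ of degree less than $L$.
4. Return $r(\theta;\mathbf y)\propto\exp\{\theta\sum_{i=1}^n y_i-n\psi(\theta)\}\,\Pi(\theta)^{1/q}/B(\theta)$.

For $q=1$, one of the $d+1$ sums is redundant.

## 4 Examples

### 4.1 Lindley's Distribution

Lindley (1958) used the density $\lambda^2(1+\lambda)^{-1}(1+y)e^{-\lambda y}$, $y>0$, to show that a fiducial distribution cannot always be updated by Bayes' rule. Its mean $(\lambda+2)/\{\lambda(\lambda+1)\}$ has degree two, so one extra number repairs the update. Under $D_\infty$, direct calculation gives
$$r(\lambda;\mathbf y)\propto\frac{\lambda^{2n-1}e^{-\lambda S_1}}{(1+\lambda)^{n}}\Big(S_1+\frac{S_2}{1+\lambda}\Big),\qquad S_1=\sum_i y_i,\quad S_2=\sum_i\frac{y_i}{1+y_i}.$$

### 4.2 Other Exponential Families

The table gives the length of the shortest exact message for large $m$.

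| Model | Likelihood | $D_\infty$ | $D_2$ |
|---|---|---|---|
| Normal mean, or gamma rate | 1 | 1 | 1 |
| Tilts of a sum of $k$ independent gammas with distinct rates | 1 | $k$ | $\le 2k$ |
| Truncated exponential, or inverse Gaussian mean | 1 | $m$ | $m$ |
| Normal mean and variance | 2 | 2 | 2 |
| Density $\propto(1+y^2)e^{\theta_1y-\theta_2y^2}$ | 2 | $m$ | bounded |
| Gamma or beta, both parameters unknown | 2 | $m$ | $m$ |
| Generalized inverse Gaussian | 3 | $m$ | $m$ |

In the second row $\mu(\theta)=\sum_j\alpha_j/(\lambda_j-\theta)$. In the third row the mean is not rational.

For the fifth row, note that in Proposition 3(a) the constants and the scores span all polynomials in $z$ of degree at most $\deg Q$. A full two-parameter family therefore has $\deg Q=2$, and here this would force $Y$ itself to be normal.

For the sixth row, finite rank of $v$ is preserved by passing to a subfamily and by taking logarithms of the data. The mean of $\log Y$, as a function of the first shape parameter, has infinitely many poles. In the beta case we fix a non-integer second shape parameter.

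## 5 Conclusion and Discussion

We have obtained a Darmois–Koopman–Pitman theorem for GFI. It shows that the difficulty behind Method G's approximation is intrinsic: beyond two parameters, no message shorter than the data carries both the likelihood and the Jacobian.

The lower bounds concern exact recovery of the whole density. They do not preclude accurate approximation, or exact evaluation of the $D_2$ Jacobian at finitely many agreed parameter values. They are proved for analytic i.i.d. models on the line with the default equation, and do not cover regression or equations built from a sufficient statistic.

In two cases we have only the criterion of Proposition 1 and no explicit list: general one-parameter models, and curved two-parameter models under $D_2$.

## Appendix: Technical Details

### Assumptions

A prime denotes $\partial/\partial y$, and $\partial_j=\partial/\partial\theta_j$.

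**(A1)** $F$ is real analytic on $\mathcal Y\times\Theta$, and $f=F'>0$.

**(A2)** For each $\theta$, the functions $1,\partial_1\ell(\cdot,\theta),\dots,\partial_p\ell(\cdot,\theta)$ are linearly independent.

Both hold in a minimal full exponential family with analytic $T$ and analytic $h>0$.

### Proofs

Differentiating $\partial_jF=-v_jf$ gives
$$v_j'+\ell'v_j=-\partial_j\ell,\tag{2}$$
$$v_iv_j'-v_jv_i'=\partial_jv_i-\partial_iv_j.\tag{3}$$

A kernel has rank less than $k$ exactly when all its minors $\det(g(y_a,\theta_b))_{a,b\le k}$ vanish. So an analytic kernel has the same rank on any open box as on $\mathcal Y\times\Theta$. An analytic kernel of finite rank is a finite sum $\sum a_i(y)b_i(\theta)$ with analytic factors. Such kernels form a ring closed under differentiation.

By (2) and (A2), the components of $v(\cdot,\theta)$ are linearly independent. Hence, for each $\theta$, the vectors $v(x_1,\theta),\dots,v(x_p,\theta)$ form a basis for a dense open set of $(x_1,\dots,x_p)$. Call such a tuple a *frame* at $\theta$, and define $u_j$ by
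$$v(y,\theta)=\sum_j u_j(y,\theta)\,v(x_j,\theta).$$
Let $\mathcal H$ be the span of the constant $1$ and all functions
$$\ell(\cdot,\theta)-\ell(\cdot,\theta_0),\qquad |u_j(\cdot,\theta)|^q-|u_j(\cdot,\theta_0)|^q,$$
over all $\theta,\theta_0,j$ and all tuples that are frames at both $\theta$ and $\theta_0$.

**Lemma 1.** $d_m\ge\min(m,\dim\mathcal H-1)$.

*Proof.* Fix a frame and positive integers $c_1,\dots,c_p$. Let $\mathbf x$ consist of $N_j=c_jN+O(1)$ copies of $x_j$ for each $j$. Replacing $x_j$ by $y_i$ multiplies the frame's determinant by $u_j(y_i,\theta)$. Sort the terms of (1) by the number of $y_i$ they contain. For the sample $(\mathbf y,\mathbf x)$ this gives
$$\log(fJ)=C_N(\theta)+\sum_{i=1}^m\Big\{\ell(y_i,\theta)+\frac{\kappa(y_i,\theta)}{qN}\Big\}+O(N^{-2}),\qquad \kappa=\sum_j\frac{|u_j|^q}{c_j},\tag{4}$$
where $C_N$ does not depend on $\mathbf y$.

If $\mathbf y$ and $\tilde{\mathbf y}$ are interchangeable, the difference of their expressions (4) is the same at $\theta$ and at $\theta_0$. Comparing the terms of order $1$ and $N^{-1}$, and varying the $c_j$, we get $\sum\phi(y_i)=\sum\phi(\tilde y_i)$ for all $\phi\in\mathcal H$.

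Let $k\le m$ and let $1,\phi_1,\dots,\phi_k\in\mathcal H$ be independent. These functions are continuous, and analytic off a discrete set, so the derivatives $\phi_a'$ are independent there. Choose $y_1,\dots,y_k$ with $\det(\phi_a'(y_i))\ne0$, and freeze the other observations. The map $(y_1,\dots,y_k)\mapsto(\sum_i\phi_a(y_i))_{a\le k}$ is locally injective, and hence so is any exact summary. By invariance of domain, $d_m\ge k$. ∎

**Lemma 2.** *Fix a tuple that is a frame throughout an open ball $\Theta_0\subset\Theta$. If $\ell$ and all $|u_j|^q$ have finite rank on $\mathcal Y\times\Theta_0$, then $v$ has finite rank.*

*Proof.* Let $\mathcal R$ be the ring of analytic kernels of finite rank on $\mathcal Y\times\Theta_0$, and let $u=u_j$. For either value of $q$ we have $u^2\in\mathcal R$. Since $u=c(\theta)^\top v$ with $c\ne0$, (2) gives $u'+\ell'u=-s$, where $s=c^\top\nabla_\theta\ell$ is a nonzero element of $\mathcal R$.

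The ideal $\mathcal I=\{a\in\mathcal R:au\in\mathcal R\}$ contains $s$ and is closed under $\partial/\partial y$, because
$$su=-\tfrac12(u^2)'-\ell'u^2,\qquad a'u=(au)'+\ell'au+as .$$
Write $s=\sum_{i=1}^k a_i(y)b_i(\theta)$ with $k$ minimal. Then $\mathcal I$ contains the Wronskian
$$\operatorname{Wr}(a_1,\dots,a_{k-1},s)=\operatorname{Wr}(a_1,\dots,a_k)(y)\,b_k(\theta),$$
which is a nonzero kernel of rank one. So the minors of $u$ of some order vanish on a dense set, and hence everywhere. Thus each $u_j$ has finite rank, and so does $v$. ∎

**Proof of Proposition 1.** (a) Fix a frame on a ball $\Theta_0$. By Lemma 2, one of two cases holds on $\Theta_0$:

1. $\ell$ has infinite rank.
2. $\ell$ has finite rank, and $\kappa$ in (4) has infinite rank for some $c_1,\dots,c_p$.

In both cases $\dim\mathcal H=\infty$, so $d_m=m$.

Now fix $k$, and take samples of size $n$ as in (4) with $m=k$. If $\nu$ is a finitely supported signed measure on $\Theta_0$ of total mass zero, then $\int\log(fJ)\,d\nu$ is determined by the fiducial density. In case 1, choose such $\nu_1,\dots,\nu_k$ so that the functions $\phi_a=\int\ell\,d\nu_a$ are independent modulo constants. In case 2, choose them so that $\int\ell\,d\nu_a=0$ and the functions $\phi_a=\int\kappa\,d\nu_a$ are independent modulo constants. This is possible because only finitely many linear constraints are imposed.

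Subtract the constants $\int C_N\,d\nu_a$, and in case 2 multiply by $qN$. The resulting map of $(y_1,\dots,y_k)$ converges to $(\sum_i\phi_a(y_i))_{a\le k}$. The convergence is locally $C^1$ on the dense open set where each determinant involved is nonzero or vanishes identically. The limit has a nonsingular derivative at some point of this set, and so does the map itself for all large $n$. Invariance of domain gives $e_n\ge k$.

(b) We have $J^2=\det\sum_i v(y_i,\theta)v(y_i,\theta)^\top$. Finitely many sums determine both this matrix and the likelihood for all $\theta$.

(c) Sufficiency follows from $J=\sum_i|v(y_i,\theta)|$. Conversely, let $\dim\mathcal H<\infty$, so that $\ell$ has finite rank. Fix $x,\theta_0$ with $v(x,\theta_0)\ne0$. Then $|v(\cdot,\theta)|\in\mathcal H+\mathbb R|v(\cdot,\theta_0)|$ whenever $v(x,\theta)\ne0$, and hence for all $\theta$ by continuity. Lemma 1 completes the proof. ∎

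**Proof of Proposition 2.** Here
$$v(y,\theta)f(y;\theta)=\int_{x>y}\{x-\mu(\theta)\}f(x;\theta)\,dx=\int_{x<y}\{\mu(\theta)-x\}f(x;\theta)\,dx>0,$$
so $v$ is the Stein kernel (Stein, 1986). Multiply by $e^{(s-\theta)y}$ and integrate, using the first integral for $y>\mu(\theta)$ and the second for $y<\mu(\theta)$. Tonelli's theorem gives
$$E_s\,v(Y,\theta)=\Lambda(s,\theta):=\frac{\mu(s)-\mu(\theta)}{s-\theta},\qquad s,\theta\in\Theta,\tag{5}$$
with the derivative of $\mu$ on the diagonal. By completeness, the map $\phi\mapsto(s\mapsto E_s\phi(Y))$ is injective on continuous functions integrable under every $s\in\Theta$. So $v$ and $\Lambda$ have the same rank, and
$$\mathcal H_0=\operatorname{span}\{1,\,y,\,v(\cdot,\theta):\theta\in\Theta\}\ \cong\ \operatorname{span}\{1,\,\mu,\,\Lambda(\cdot,\theta):\theta\in\Theta\}.$$

The rank of a divided-difference kernel is classical (Löwner, 1934), and we include the argument. A nontrivial relation $\sum_{i=1}^kc_i\Lambda(\cdot,\theta_i)=0$ at distinct points reads
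$$\mu(s)\sum_i\frac{c_i}{s-\theta_i}=\sum_i\frac{c_i\mu(\theta_i)}{s-\theta_i},$$
which forces $\deg\mu<k$. Hence any $k\le\deg\mu$ sections are independent. If $\deg\mu=\infty$, Proposition 1(a) finishes the proof.

Let $\mu=A/B$ have degree $d<\infty$. Then $B(s)B(\theta)\Lambda(s,\theta)$ is a polynomial of degree less than $d$ in each variable. The sections therefore span exactly $\{R/B:\deg R<d\}$. Adding $1=B/B$ and $\mu=A/B$ gives $\{R/B:\deg R\le d\}$. Thus $\dim\mathcal H_0=d+1$, and $d$ sums form an exact summary under $D_\infty$.

For the lower bound we show that $\mathcal H\supset\mathcal H_0$. Clearly $1,y\in\mathcal H$, which settles $d=1$. If $d\ge2$ and $\theta\ne\theta_0$, the ratio $v(x,\theta)/v(x,\theta_0)$ is not constant in $x$. Two choices of $x$ in
$$\frac{v(\cdot,\theta)}{v(x,\theta)}-\frac{v(\cdot,\theta_0)}{v(x,\theta_0)}\in\mathcal H$$
then give $v(\cdot,\theta)\in\mathcal H$. Now apply Lemma 1.

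Finally, by completeness, Lagrange's interpolation formula in $\theta$ for $B(\theta)\Lambda(s,\theta)$ transfers to $B(\theta)v(y,\theta)$. So the latter is a polynomial in $\theta$ of degree less than $d$. This justifies Algorithm 1, which uses $2d$ numbers when $q=2$. ∎

**Proof of Proposition 3(a).** If the model has the stated form, then
$$\det\big(v(y,\theta),v(\tilde y,\theta)\big)=\frac{\det(\nabla a,\nabla b)}{b}\cdot\frac{z(\tilde y)-z(y)}{z'(y)z'(\tilde y)} .$$
So $J$ is a function of $\theta$ times a function of the data, and the latter vanishes only when all observations coincide. Since $\deg Q\ge2$, the sums $\sum_i z(y_i)^k$, $1\le k\le\deg Q$, form an exact summary.

By Lemma 1, it remains to derive the stated form from $\dim\mathcal H<\infty$. In that case $\ell$ has finite rank, and all members of $\mathcal H$ are analytic off one discrete set.

*Step 1: the span of the components of $v$ does not move.* Fix $\theta,\theta_0$. Choose a common frame $(x_1,x_2)$ avoiding that discrete set and the zeros of $v_1v_2'-v_2v_1'$ at both parameter values. Then $u_1(\cdot,\theta)$ and $u_1(\cdot,\theta_0)$ have simple zeros at $x_2$. Near $x_2$,
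$$|u_1(y,\theta)|-|u_1(y,\theta_0)|=\operatorname{sign}(y-x_2)\{\epsilon u_1(y,\theta)-\epsilon_0u_1(y,\theta_0)\}$$
for some signs $\epsilon,\epsilon_0$. The left side is analytic at $x_2$, so the expression in braces vanishes identically. The same holds for $u_2$. Hence $V=\operatorname{span}\{v_1(\cdot,\theta),v_2(\cdot,\theta)\}$ does not depend on $\theta$.

*Step 2: the log-density is a polynomial.* By (3), $V$ is a Lie algebra under $[X,\tilde X]=X\tilde X'-\tilde XX'$. It is non-abelian because the Wronskian is nonzero, so it has a basis with $[X,\tilde X]=X$. The meromorphic function $z=\tilde X/X$ satisfies $z'=1/X$.

Work on a component $\mathcal Y_0$ of $\{X\ne0\}$, where we may assume $X>0$. Write $v=\{\alpha(\theta)+\beta(\theta)z\}X$, with $\alpha,\beta\in\mathbb R^2$ independent, and $f=e^{g(z,\theta)}z'$. Then
$$\nabla_\theta F=-(\alpha+\beta z)e^g,\qquad \nabla_\theta g=-\beta-(\alpha+\beta z)\partial_zg.\tag{6}$$
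So the finite-dimensional span of $1$ and the functions $g(\cdot,\theta)$ is invariant under $\partial_z$ and $z\partial_z$. On this space $k\partial_z^k=[\partial_z^k,z\partial_z]$ has trace zero for all $k\ge1$, so $\partial_z$ is nilpotent. Hence $g$ is a polynomial in $z$ of bounded degree, as in Dynkin's (1951) result for location-scale families. It is nonconstant by (6) and (A2).

*Step 3: the global form.* If $\mathcal Y_0$ had an endpoint in $\mathcal Y$, then $z$ would have a pole there and $\ell=g+\log z'$ would be unbounded. Thus $\mathcal Y_0=\mathcal Y$.

If $z(\mathcal Y)$ had a finite endpoint $c$, then $F-\int_c^ze^g$ would equal $0$ or $1$. So $\nabla_\theta F\to0$ as $z\to c$, and (6) would give $\alpha+c\beta=0$, which is impossible. Thus $z$ is a coordinate.

By (6), every quantile $\zeta(\theta)$ of $z(Y)$ solves the same linear equation $\nabla\zeta=\alpha+\beta\zeta$. Integrating along a path gives $\zeta(\theta)=a(\theta)+b(\theta)\zeta(\theta_0)$, with $a$ and $b>0$ the same for all quantiles. Take $Q=g(\cdot,\theta_0)$. ∎

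**Proof of Proposition 3(b).** By Proposition 1, we must show that the stated form is equivalent to finite rank of $v$.

Given that form, standardize the Gaussian factor by $\zeta=(z-a)/b$ and expand $P$ in Hermite polynomials of $\zeta$. This gives $F=\Phi(\zeta)+e^{-\zeta^2/2}R_\theta(\zeta)$, where $\Phi$ is the standard normal distribution function and $R_\theta$ is a polynomial of degree less than $\deg P$. Hence $P(z)z'v$ is a polynomial in $z$ of degree at most $\deg P+1$, and $v$ has finite rank.

Conversely, let $v$ have finite rank, and shift the parameter so that $0\in\Theta$. Choose an interval $I$ on which $\det(T',T'')\ne0$ and no two vectors $T'(y)$ are parallel. For $y_0\in I$, choose $\xi\perp T'(y_0)$ with $\xi^\top T''(y_0)>0$. Then
$$s:=\xi^\top\{T-T(y_0)\}=w^2$$
for an analytic function $w$ on $I$ with $w'>0$.

*Step 1: $h/w'$ and $Th/w'$ extend to entire functions of $w$.* To the right of $y_0$, use $s$ as the variable. Put $H=h/s'$ and $g_t=h\,v(\cdot,t\xi)$. Equation (2) becomes
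$$(\partial_s+t)g_t=H\{\mu(t\xi)-T\}.$$
Finite rank gives a nontrivial relation $\sum c_ig_{t_i}=0$ with distinct $t_i$. Applying $\prod_i(\partial_s+t_i)$ yields
$$A(\partial_s)(HT)=B(\partial_s)H,\tag{7}$$
where $A(x)=\sum_ic_i\prod_{l\ne i}(x+t_l)\not\equiv0$ and $B$ is a pair of polynomials. Taking the inner product with $\xi$ gives $\{sA(\partial_s)+C(\partial_s)\}H=0$ for some polynomial $C$.

The leading coefficient of this linear equation is affine in $s$, so there is at most one finite singular point. It must be $s=0$, where $H$ is unbounded. Thus $H$ continues analytically along every path in $\mathbb C\setminus\{0\}$, and by (7) so does $HT$. As functions of $w$, both $2wH=h/w'$ and $2wHT$ are holomorphic near $w=0$. They therefore have no monodromy and are entire. In particular $T$ is meromorphic in $w\in\mathbb C$.

*Step 2: $T$ traces a parabola.* Repeat Step 1 at another point $y_1\in I$, obtaining $w_1=\varphi(w)$ on $I$. Both $w^2$ and $w_1^2$ are affine in $T$. So $\varphi^2=R(w)$ and $w^2=\tilde R(\varphi)$, with $R,\tilde R$ meromorphic on $\mathbb C$.

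Write $\tilde R(x)=R_0(x^2)+xR_1(x^2)$. Since $w(y_1)\neq0$, the derivative of $\tilde R$ at $0$ is nonzero, so $R_1\not\equiv0$. The formula
$$\varphi=\{w^2-R_0(R(w))\}/R_1(R(w))$$
extends $\varphi$ meromorphically off the poles of $R$, and $\varphi^2=R$ extends it across them. By symmetry the inverse of $\varphi$ is also meromorphic on $\mathbb C$. So $\varphi$ takes each finite value at most once, and is a Möbius map.

A third point of $I$ gives a Möbius function $w_2$ of $w$ with $w_2^2=c_0+c_1w^2+c_2w_1^2$ and $c_1c_2\ne0$. The left side has a pole at only one point of the Riemann sphere, so the pole of $\varphi$ is at infinity. Hence $\varphi$ is affine, with $\varphi(0)\ne0$, and
$$\operatorname{span}\{1,T_1,T_2\}=\operatorname{span}\{1,w^2,w_1^2\}=\operatorname{span}\{1,w,w^2\}\quad\text{on } I .$$
Let $z$ be the affine function of $T$ that equals $w$ on $I$. By analyticity, the equality of spans extends to $\mathcal Y$ with $z$ in place of $w$. So does the identity $h=\tilde h(z)z'$, where $\tilde h$ is the entire function from Step 1. Since $h>0$, we have $z'>0$ everywhere.

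*Step 3: the base measure.* Tilting $z(Y)$ by $e^{tz}$ gives a natural exponential family whose kernel $v$ has finite rank. By Proposition 2, $M(t)=E_0e^{tz(Y)}$ has a rational logarithmic derivative. Since $\Theta$ is open, $E_0e^{\epsilon z(Y)^2}<\infty$ for some $\epsilon>0$. So $M$ is entire, of order at most two, and has finitely many zeros.

By Hadamard's theorem, $M(t)$ is a polynomial times $e^{at^2+bt}$ with $a,b$ real. The Riemann–Lebesgue lemma gives $a>0$. By Fourier inversion, the density of $z(Y)$ is a polynomial times a normal density. This also forces $z(\mathcal Y)=\mathbb R$ and positivity of the polynomial. ∎

Proposition 4 needs two more lemmas. The first says that an algebraic vector field is asymptotically radial somewhere at infinity. Its proof adapts Bott's (1967) argument that a nowhere-zero holomorphic vector field forces characteristic numbers to vanish.

**Lemma 3.** *Let $Z\subset\mathbb C^N$ be an irreducible affine variety of positive dimension, and $Z^\circ$ a nonempty Zariski open set of smooth points. Let $\chi:Z^\circ\to\mathbb C^N\setminus\{0\}$ be a regular map with $\chi(\eta)\in T_\eta Z$. Then there are $\eta_n\in Z^\circ$ with $|\eta_n|\to\infty$ such that the lines $\mathbb C\eta_n$ and $\mathbb C\chi(\eta_n)$ converge to the same line.*

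*Proof.* Let $k=\dim Z-1$, and let $\bar Z$ be the closure of $Z$ in $\mathbb P^N$. Identify the hyperplane at infinity with $\mathbb P^{N-1}$. Resolution of singularities and of indeterminacy (Hironaka, 1964) gives a smooth projective variety $\tilde Z$ and a birational morphism $\pi:\tilde Z\to\bar Z$ with two properties:

- The direction $[\chi\circ\pi]$ extends to a morphism $\tilde Z\to\mathbb P^{N-1}$.
- The preimage of the hyperplane at infinity is a union of smooth hypersurfaces.

One of these hypersurfaces, $\Gamma$, has a $k$-dimensional image, so $\pi|_\Gamma$ is an immersion on a dense open set. Let $\xi$ and $\delta$ be local holomorphic lifts to $\mathbb C^N\setminus\{0\}$ of $\pi|_\Gamma$ and $[\chi\circ\pi]|_\Gamma$. If they are parallel at some point, approach that point from $\pi^{-1}(Z^\circ)$ and we are done. Suppose instead that they are independent everywhere on $\Gamma$.

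Near a general point of $\Gamma$, take coordinates $(t,w_1,\dots,w_k)$ with $\Gamma=\{t=0\}$. There $\pi=t^{-e}\xi(t,w)$ with $e\ge1$ and $\xi(0,w)\ne0$. For $t\neq0$, the tangent space of $Z$ is spanned by $-e\xi+t\,\partial\xi/\partial t$ and the $\partial\xi/\partial w_j$. These vectors remain independent at $t=0$. Passing to the limit gives
$$\delta=a\xi+\sum_{j=1}^kb_j\frac{\partial\xi}{\partial w_j}\quad\text{on }\Gamma,\tag{8}$$
with $a,b_j$ holomorphic near that point. Since $\delta$ is not parallel to $\xi$, we have $b\ne0$. If $k=0$ this is already a contradiction.

Let $\lambda$ be the linear functional with $\lambda(\xi)=1$ and $\lambda(\delta)=0$ that vanishes on $\{\xi,\delta\}^\perp$. It varies smoothly at every point of $\Gamma$. Put $\alpha=\lambda(d\xi)=\sum\alpha_j\,dw_j$. Replacing $\xi$ by $g\xi$ adds $dg/g$ both to $\alpha$ and to $\partial\log|\xi|^2$. Hence $\beta=\alpha-\partial\log|\xi|^2$ is a global smooth $(1,0)$-form, and
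$$\bar\partial\alpha=\Omega+\bar\partial\beta,\qquad\Omega=\bar\partial\partial\log|\xi|^2 .$$
The form $\Omega$ is a nonzero constant multiple of the pullback of the Fubini–Study form, and $\pi|_\Gamma$ is generically an immersion. By Stokes' theorem,
$$\int_\Gamma(\bar\partial\alpha)^k=\int_\Gamma\Omega^k\ne0 .$$
On the other hand, applying $\lambda$ to (8) gives $\sum_jb_j\alpha_j=-a$, and so $\sum_jb_j\,\partial\alpha_j/\partial\bar w_i=0$ for every $i$. The matrix $(\partial\alpha_j/\partial\bar w_i)$ is therefore singular on a dense set. Thus $(\bar\partial\alpha)^k\equiv0$, a contradiction. ∎

The next lemma is the source of the number two.

**Lemma 4.** *Let $V,W$ be finite-dimensional complex spaces of analytic functions on $\mathcal Y$. There is a subspace $W_0\subset W$ of codimension at most two such that $(\xi X)'\notin\mathbb C\xi$ for all nonzero $\xi\in W_0$ and all nonzero $X\in V$.*

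*Proof.* Fix $y_1\in\mathcal Y$ and let $W_1=\{\xi\in W:\xi(y_1)=0\}$. If $\xi\in W_1$ and $(\xi X)'=0$, then $\xi X\equiv0$, so $\xi=0$ or $X=0$. By compactness, for any fixed norms there is $c>0$ with $\|(\xi X)'\|\ge c\|\xi\|\|X\|$ on $W_1\times V$. Hence
$$\Sigma=\{X\in V:(\xi X)'=\xi\text{ for some nonzero }\xi\in W_1\}$$
is bounded. It is the projection of a Zariski closed subset of $\mathbb P(W_1)\times V$, so it is an algebraic subset of $V$. A bounded complex algebraic set is finite.

Each $X\in\Sigma$ is nonzero, and determines the line $\mathbb C\xi$ through the first-order equation $(\xi X)'=\xi$. Take $W_0\subset W_1$ of codimension at most one containing none of these finitely many lines. If $(\xi X)'=a\xi$ for nonzero $\xi\in W_0$ and nonzero $X$, then $a\ne0$ and $X/a\in\Sigma$. This contradicts the choice of $W_0$. ∎

**Proof of Proposition 4.** Suppose that $p\ge3$ and that $\ell$ and $v$ have finite rank. Let $V$ be the complex span of all $v_j(\cdot,\theta)$, and let $W$ be the complex span of all $\eta_\theta:=\ell'(\cdot,\theta)$. Both are finite-dimensional. Take $W_0$ from Lemma 4.

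For $\eta\in W$ and $X\in V$, put
$$\mathcal L_\eta X=X''+(\eta X)'.$$
All these functions lie in one finite-dimensional space containing $W$. Differentiating (2) in $y$ gives
$$\partial_j\eta_\theta=-\mathcal L_{\eta_\theta}v_j(\cdot,\theta).\tag{9}$$

Let $Z\subset W$ be the Zariski closure of $\{\eta_\theta:\theta\in\Theta\}$. It is irreducible, because $\Theta$ is connected and $\theta\mapsto\eta_\theta$ is analytic. At smooth points of $Z$ define
$$\mathcal D_\eta=\mathcal L_\eta(V)\cap T_\eta Z .$$
The dimensions of $\mathcal D_\eta$ and of $T_\eta Z\cap W_0$ are determined by ranks of matrices with polynomial entries in $\eta$. They are therefore constant on a nonempty Zariski open set $Z^\circ$ of smooth points.

By density, $Z^\circ$ contains some $\eta_*=\eta_\theta$. By (9), $\mathcal D_{\eta_*}$ contains the $p$ vectors $\partial_j\eta_\theta$, which are independent by (A2). So $\dim\mathcal D_\eta\ge3$ on $Z^\circ$. Since $W_0$ has codimension at most two,
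$$\mathcal D_\eta\cap W_0\ne\{0\}\quad\text{for all }\eta\in Z^\circ.\tag{10}$$

The projection $Z^\circ\to W/W_0$ has constant rank. Its fibre $Z^\circ\cap(\eta_*+W_0)$ is therefore smooth, with tangent spaces $T_\eta Z\cap W_0$. Let $Z_1$ be the Zariski closure of the component of this fibre through $\eta_*$. It is irreducible, and has positive dimension by (10). By (10) and Cramer's rule, on some nonempty Zariski open subset of $Z_1$ there is a regular map $\chi$ with $0\ne\chi(\eta)\in\mathcal D_\eta\cap W_0$. This field is tangent to $Z_1$.

Apply Lemma 3 to $Z_1$ and $\chi$, obtaining points $\eta_n$. Choose unit vectors $X_n\in V$ with $\mathcal L_{\eta_n}X_n\in\mathbb C\chi(\eta_n)$. Along a subsequence, $X_n\to X\ne0$ and $\eta_n/\|\eta_n\|\to\xi\neq0$. Moreover $\xi\in W_0$, because $\eta_n\in\eta_*+W_0$ and $\|\eta_n\|\to\infty$. Now
$$\frac{\mathcal L_{\eta_n}X_n}{\|\eta_n\|}\longrightarrow(\xi X)' ,$$
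and the lines $\mathbb C\chi(\eta_n)$ converge to $\mathbb C\xi$. Hence $(\xi X)'\in\mathbb C\xi$, contradicting Lemma 4.

So $\ell$ or $v$ has infinite rank, and Proposition 1(a) gives the remaining assertions. ∎
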